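# Optimal Statistical Rates for Decentralised Non-Parametric Regression without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Distributed Gradient Descent for non-parametric least squares when each agent has its own regression function and the functions of neighbouring agents are close. On every graph, under an explicit sample size condition, the algorithm with a suitable step-size schedule attains the minimax risk up to one logarithmic factor. The sum of the step sizes regularises in the covariate. The way in which they fall to zero regularises across the network, and the right decay exponent is set by the norm in which neighbours are close. On transitive graphs the condition asks that a random walk as long as the run should meet enough samples, and we prove a converse that applies to every schedule. With one sample per agent on a $d$-dimensional torus, this yields a critical dimension: the algorithm is minimax optimal up to that dimension and polynomially suboptimal above it. The upper bounds follow from a two-sided formula for the risk, valid for arbitrary regression functions and non-increasing step sizes.

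## 1 Introduction

In Distributed Gradient Descent [1], agents alternate a gradient step on their own data with an averaging step over their neighbours. Richards and Rebeschini [2] analysed this method as a statistical procedure. They proved that early stopping gives every agent the optimal non-parametric rate for the pooled data, if all agents sample from one distribution and each holds enough samples. Richards, Rebeschini and Rosasco [3] extended the analysis to random features and weakened the sample size requirement. In both works the product of step size and number of iterations is fixed by the bias/variance trade-off. The remaining freedom is spent on making the agents agree.

Agents placed at different sites rarely face the same regression problem. Optimisation theory then regards their disagreement as an error, to be bounded [4] or removed [5]. Yet an agent that has to predict its own responses should not agree with distant agents. It should borrow from a neighbourhood, and the best size of that neighbourhood depends on which feature of its regression function is being estimated. We ask whether Distributed Gradient Descent can make these choices optimally through its step sizes alone.

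Sharing information between related tasks is a classical subject. Evgeniou, Micchelli and Pontil [6] represent a graph penalty as a kernel on task–covariate pairs, and the constant-step algorithm is known to minimise a Laplacian-penalised objective [4]. Nassif et al. [7] give steady-state errors for parametric graph-regularised learning. Wang et al. [8] give generalisation bounds for Lipschitz losses, and [9] treats sparse differences with a total variation penalty. Recent work learns the task graph [10] or studies how topology supports personalised models [11]. Minimax rates for scalar signals on graphs appear in [12, 13]. In a parametric federated model, Chen et al. [14] show that the better of pooled and local training is essentially minimax. Topology dependence beyond the spectral gap is studied, for a common objective, in [15, 16]. To our knowledge, no earlier work determines the risk of Distributed Gradient Descent for heterogeneous non-parametric targets.

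### 1.1 Contributions

We measure the differences between neighbours in a scale of norms indexed by $s\in[0,1/2]$, running from the prediction norm to the norm of the hypothesis space.

Firstly, we give a minimax lower bound for every graph and every covariate distribution. For regular spectra and under a sample size condition, Distributed Gradient Descent matches it up to a logarithm (Theorem 1). For $s>0$ the step size vanishes like the remaining training time raised to the power $1/(2s)-1$. Targets outside the hypothesis space are allowed.

Secondly, we show that the sample size condition reflects a real limit of the algorithm. No schedule, and no pattern of local steps and gossip rounds, avoids it (Theorem 2). The limit comes from gossiping models, and it disappears if gradients are smoothed over the network instead (Proposition 3).

Thirdly, on tori with one sample per agent we determine both the minimax exponent and the best exponent available to the algorithm. We also show that constant step sizes, and the decaying ones of [2], can lose a polynomial factor (Corollary 4).

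The main tool is a comparison of the random-design algorithm with an explicit filter of the graph and covariance spectra (Theorem 5). It does not require the empirical covariance of any single agent to concentrate.

Section 2 describes the model. Section 3 contains the optimality results and Section 4 the risk formula. Section 5 lists open questions. Appendices A, B and C contain remarks, the proof scheme and the full proofs.

## 2 Setup

### 2.1 Learning problem: one regression function per agent

Let $V$ be the vertex set of a connected graph on $n$ agents. Let $P$ be an irreducible symmetric stochastic matrix whose off-diagonal entries are supported on the edges.

Agent $v$ holds $m$ identically distributed samples $(x_{j,v},y_{j,v})$, and all $N=nm$ samples are independent. The covariates have a common law $\rho_X$ on the unit ball of a separable Hilbert space $H$. The responses satisfy
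$$\mathbf E[y_{j,v}\mid x_{j,v}]=f_v(x_{j,v}),\qquad \operatorname{Var}(y_{j,v}\mid x_{j,v})\le\sigma^2,\qquad \sigma>0 .$$

Define $\mathcal S:H\to L^2(\rho_X)$ by $\mathcal S\omega=\langle\omega,\cdot\rangle_H$, and set $\mathcal T=\mathcal S^*\mathcal S$ and $\mathcal L=\mathcal S\mathcal S^*$. Let $\tau_1\ge\tau_2\ge\dots$ be the positive eigenvalues of $\mathcal L$, with orthonormal eigenfunctions $\varphi_i$. Then $\sum_i\tau_i\le1$. Each $f_v$ is taken to lie in the closed span of the $\varphi_i$. We evaluate estimators by their average excess risk
$$\mathcal R=\frac1n\sum_{v}\mathbf E\|\hat f_v-f_v\|_\rho^2 ,$$
where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

Let $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$ be the eigenvalues of $I-P$. Its eigenvectors $u_l$ are taken orthonormal for the inner product $\frac1n\sum_v u(v)u'(v)$. We expand
$$f_v=\sum_{l,i}\theta_{li}\,u_l(v)\varphi_i,\qquad \|f\|^2:=\sum_{l,i}\theta_{li}^2 .$$

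**Notation.** We write $\vee$ and $\wedge$ for maximum and minimum. The symbol $\asymp$ hides constants, while $\simeq,\lesssim,\gtrsim$ also hide logarithmic factors. For a run of $t$ iterations, $\Lambda=\log(3Nt)$. We call $P$ *transitive* if the permutations of $V$ that preserve it act transitively.

### 2.2 Assumptions

**Assumption 1 (source).** For some $r\in(0,1]$,
$$\frac1n\sum_v\|\mathcal L^{-r}f_v\|_\rho^2=\sum_{l,i}\tau_i^{-2r}\theta_{li}^2\le1 .$$

The radius is normalised by rescaling the responses. When $r<1/2$, the targets need not belong to the hypothesis space.

**Assumption 2 (similarity).** For some $s\in[0,1/2]$ and $\Delta>0$,
$$\frac1{2n}\sum_{v,v'}P_{vv'}\|\mathcal L^{-s}(f_v-f_{v'})\|_\rho^2=\sum_{l,i}\mu_l\tau_i^{-2s}\theta_{li}^2\le\Delta^2 .$$

For $s=0$ neighbours make similar predictions. For $s=1/2$ they are close in the norm of $H$.

**Assumption 3 (regular spectrum).** There is $c_0$ such that, for all $0<\lambda\le\tau_1$,
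$$\sum_i\big(1\wedge \tau_i/\lambda\big)\le c_0\,\#\{i:\tau_i\ge\lambda\}.$$

This is a version of the regularity condition in [17]. It holds for exponential decay and for $\tau_i\asymp i^{-1/\gamma}$ with $\gamma\in(0,1)$, the usual capacity setting [18].

We write $\mathcal F$ for the set of response laws, as in Section 2.1, that satisfy Assumptions 1 and 2.

### 2.3 Algorithm: distributed gradient descent

For $a\in[0,1]$, the matrix $W=(1-a)I+aP$ is a gossip matrix on the same graph. Starting from $\omega_{0,v}=0$, the agents iterate
$$\omega_{k,v}=\sum_{v'}W_{vv'}\big(\omega_{k-1,v'}-\eta_k\nabla_{k,v'}\big),\qquad \nabla_{k,v}=\frac1m\sum_{j=1}^m\big(\langle\omega_{k-1,v},x_{j,v}\rangle_H-y_{j,v}\big)x_{j,v},\tag{1}$$
and output $\hat f_v=\mathcal S\omega_{t,v}$. This is the iteration studied in [2]. Step sizes are deterministic and lie in $[0,1]$.

**Network dependence.** For $\mu>0$ define
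$$\mathsf n(\mu)=\Big(\max_v\big[(I+(I-P)/\mu)^{-1}\big]_{vv}\Big)^{-1}\in[1,n].$$
For transitive $P$, this is the expected number of distinct agents visited by a random walk whose length is geometric with mean $1/\mu$ (Appendix C.5). It is similar in spirit to the effective number of neighbours in [15].

## 3 Main result: optimal statistical rates through step-size decay

For a target accuracy $\epsilon>0$, put
$$\lambda=\epsilon^{1/r},\qquad \mu_\epsilon(\tau)=\frac{\Delta^2\tau^{2s}}{\epsilon^2},\qquad\bar\mu=\mu_\epsilon(\lambda).$$
The coefficients that Assumptions 1 and 2 allow to be as large as $\epsilon$ form the *window*
$$\mathcal W(\epsilon)=\{(l,i):\ \tau_i\ge\lambda,\ \ \mu_l\le\mu_\epsilon(\tau_i)\}.$$
Define the critical radius
$$\epsilon_\star=\sup\{\epsilon>0:\ \sigma^2|\mathcal W(\epsilon)|\ge N\epsilon^2\}.$$

Let $p=1/(2s)$ if $s>0$, and $p=1$ if $s=0$. We run $t=t_1+t_0$ iterations, where
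$$t_1=\Big\lceil\frac p\lambda\vee\frac2{\bar\mu}\Big\rceil,\quad a=\frac1{t_1\bar\mu},\quad t_0=\Big\lceil\frac{\log(n/\lambda)}{a\,\mu_\epsilon(\tau_1)}\Big\rceil,\quad \eta_k=\frac1\lambda\Big[\Big(1-\frac{k-1}{t_1}\Big)_+^p-\Big(1-\frac k{t_1}\Big)_+^p\Big].\tag{2}$$
Thus $\eta_k$ is roughly proportional to $(t_1-k+1)^{p-1}$, and the last $t_0$ iterations only gossip.

**Theorem 1.** *Fix any $P$ and any $\rho_X$.*

*(a) Every estimator, even one with access to all the data, has $\sup_{\mathcal F}\mathcal R\ge\epsilon_\star^2/8$.*

*(b) Let Assumption 3 hold. Let $\epsilon\le\tau_1^r$ satisfy $\sigma^2|\mathcal W(\epsilon)|\le N\epsilon^2$. There is a constant $C$, depending only on $s$ and $c_0$, such that if*
$$m\,\mathsf n(\bar\mu)\ge C\Lambda^4/\lambda,\tag{3}$$
*then (1) with the tuning (2) satisfies $\sup_{\mathcal F}\mathcal R\le C\Lambda\,\epsilon^2$.*

The choice $\epsilon=2\epsilon_\star$ matches the lower bound up to the factor $\Lambda$. If $2\epsilon_\star>\tau_1^r$, the zero estimator is already optimal. The number of iterations is $t\simeq\lambda^{-1}\vee\bar\mu^{-1}$, and it need not reach the mixing time of $P$.

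To interpret (3), let $\sigma=1$, $\tau_i\asymp i^{-1/\gamma}$ and $2r+\gamma>1$. The pairs with $l=1$ already force $\lambda\gtrsim N^{-1/(2r+\gamma)}$. Since $\mathsf n\ge1$, condition (3) holds on every graph, for every $s$ and $\Delta$, once
$$m\gtrsim n^{1/(2r+\gamma-1)}.$$
For comparison, the homogeneous result of [2] assumes $2r+\gamma>2$ and $m\ge n^{(2r+2+\gamma)/(2r+\gamma-2)}$.

On the complete graph with uniform weights, and for $s>0$, counting the window gives
$$\epsilon_\star^2\asymp N^{-\frac{2r}{2r+\gamma}}+\min\Big\{\Delta^2,\ \Delta^{\frac{2\gamma}{2s+\gamma}}m^{-\frac{2s}{2s+\gamma}},\ m^{-\frac{2r}{2r+\gamma}}\Big\}.$$
The first and last entries of the minimum correspond to pooling and to local training. Where these two are equal, the middle entry is polynomially smaller. So the parametric dichotomy of [14] does not carry over to this setting.

### 3.1 The sample size threshold

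Given a spectrum $(\tau_i)$, the *sparse design* takes $x=e_i$ with probability $\tau_i$, and $x=0$ otherwise, where the $e_i$ are orthonormal in $H$. Its eigenvalues are the $\tau_i$.

**Theorem 2.** *Let $P$ be transitive and let the design be sparse. Suppose that some $(l,i)\in\mathcal W(\epsilon)$ has $0<\mu_l\le1$ and*
$$m\,\mathsf n(\mu_l)\le\frac1{8\tau_i}.$$
*Then (1) has $\sup_{\mathcal F}\mathcal R\ge\epsilon^2/16$ for every $t$ and every sequence of step sizes. This remains true if $a$ is replaced by any deterministic sequence $a_k\in[0,1]$.*

Taking $a_k=0$ gives a local step and taking $\eta_k=0$ gives an extra gossip round, so both devices are covered. Suppose that $\bar\mu\le1$ and that the window has a point within constant factors of its corner $(\bar\mu,\lambda)$. Then Theorem 2 shows that (3) is necessary, up to logarithms, in the worst case over designs.

The obstruction is algorithmic. Consider the more general iteration
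$$\omega_k=W(\omega_{k-1}-\eta_kQ\nabla_k),\tag{4}$$
where the matrices act on the agent index and $Q$ is a function of $P$. Algorithm (1) has $Q=I$. The choice $W=I$ is gradient descent with a multi-task kernel in the sense of [6].

**Proposition 3.** *Let $P$ be transitive and $\tau_i\asymp i^{-1/\gamma}$ with $\gamma\in(0,1)$. Let $\epsilon\le\tau_1^r$ satisfy $\sigma^2|\mathcal W(\epsilon)|\le N\epsilon^2$, and set $t=\lceil1/\lambda\rceil$. If $\lambda^{2r+\gamma-1}\Lambda^4\le c\sigma^2$, then (4) with $W=I$, a constant step and a suitable $Q$ has $\sup_{\mathcal F}\mathcal R\le C\epsilon^2$. The constants $c,C$ depend only on the spectrum $(\tau_i)$.*

Condition (3) is not needed here. The price is that each application of $Q$ uses the spectrum of $P$ and up to $n-1$ communication rounds.

### 3.2 One sample per agent: a critical dimension

Let $P$ be simple random walk on the $d$-dimensional discrete torus with $n$ sites. We take $\Delta=n^{-1/d}$, which lets the targets change by a constant amount across the network.

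**Corollary 4.** *Let $m=1$, $\sigma=1$, $r\in[1/2,1]$ and $\tau_i\asymp i^{-1/\gamma}$ with $\gamma\in(0,1)$. Consider the worst-case risk over $\mathcal F$ and over designs with this spectrum, as $n\to\infty$. Set*
$$\beta=2+d+\frac{(\gamma-sd)_+}r,\qquad \beta'=d+\frac{d(1-2s)}{2r}.$$

*(a) The minimax risk is $\simeq n^{-2/\beta}$.*

*(b) The best risk attainable by (1) is $\simeq n^{-2/(\beta\vee\beta')}$. Hence (1) is minimax optimal up to logarithms if and only if*
$$d\le(4r+2\gamma)\vee\frac{4r}{1-2s},$$
*where the right side is infinite for $s=1/2$.*

*(c) Let $s<1/2$. With a fixed $a$ and non-increasing steps satisfying $\eta_t\ge\frac1{4t}\sum_k\eta_k$, the risk is $\gtrsim n^{-2/(\beta'+2)}$. This is polynomially worse than (b) whenever $d>2\gamma$.*

Part (c) covers constant steps and the schedules $\eta k^{-\vartheta}$ with $\vartheta\le3/4$ considered in [2].

For example, take $r=\gamma=1/2$ and $s=0$. In dimension two, the schedule (2) attains the minimax rate $n^{-2/5}$, while a constant step cannot beat $n^{-1/3}$. In dimension four, the minimax rate is $n^{-2/7}$ and the best schedule gives $n^{-1/4}$.

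Neither consensus nor local training is consistent in this setting. For a constant $c>0$, the class contains $c\,u_2\varphi_1$, which is at distance $c$ from every common predictor. It also contains $\pm c\,\varphi_1$, which one sample cannot reliably distinguish.

## 4 General result: error decomposition and implicit regularisation

In (4), let $W$ and $Q$ be functions of $P$ with eigenvalues $w_l,q_l\in[0,1]$. Let $1\ge\eta_1\ge\dots\ge\eta_t\ge0$ with $\eta_1>0$, and put $\lambda=1/\sum_k\eta_k$. This agrees with the earlier meaning of $\lambda$ under the tuning (2). Define the filter
$$\phi_k(w,\tau)=\sum_{j=1}^k w^{k-j+1}\,\eta_j\tau\prod_{j'=j+1}^k(1-\eta_{j'}\tau),\qquad \phi_{li}=\phi_t(w_l,q_l\tau_i),$$
and the leverage
$$\ell=\frac1m\max_v\Big[Q\Big(\frac{I-W}{\eta_1}+\lambda I\Big)^{-1}\Big]_{vv}.$$
Finally, set
$$\mathsf B=\sum_{l,i}(1-\phi_{li})^2\theta_{li}^2,\qquad \mathsf V=\frac{\sigma^2}N\sum_{l,i}\phi_{li}^2,$$
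$$\mathsf M=\mathsf B+\sum_{l,i}\Big(\frac{\lambda}{\lambda+q_l\tau_i}\Big)^2\theta_{li}^2+\frac{\sigma^2}N\sum_{l,i}\phi_{li}.$$

**Theorem 5.** *There are universal constants $c,C>0$ such that, if $\ell\Lambda^3\le c$, then*
$$\sqrt{\mathcal R}-\sqrt{\mathsf B+\mathsf V}\ \le\ C\Lambda^2\sqrt{\ell\,\mathsf M}+N^{-4}\sqrt{\|f\|^2+\sigma^2}.$$
*If all conditional variances equal $\sigma^2$, the same bound holds for the absolute value of the left side. Assumptions 1–3 are not required.*

The quantity $\mathsf B+\mathsf V$ is the risk of shrinking by $\phi_{li}$ an unbiased observation of $\theta_{li}$ with variance $\sigma^2/N$. For constant noise variance, the theorem identifies the risk, including its leading constant, whenever the right side is of smaller order than $\sqrt{\mathsf B+\mathsf V}$.

The filter explains the role of the schedule. Read the run backwards, and let $J$ be the first success in independent trials with success probabilities $\eta_t\tau,\eta_{t-1}\tau,\dots$, where $\eta_j:=\eta_1$ for $j\le0$. Then
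$$\phi_t(w,\tau)=\mathbf E\big[w^J\,\mathbb 1\{J\le t\}\big].\tag{5}$$
A feature with eigenvalue $\tau$ is therefore averaged over the network for about as many rounds as it takes the final step sizes to add up to $1/\tau$. The schedule (2) gives each feature the neighbourhood that the window prescribes.

## 5 Future directions

**Covariate shift.** The agents share a covariate law, so the population covariance commutes with the gossip matrix. Different laws would require a substitute for the scalar filter.

**Smoother differences.** For $s>1/2$ the window suggests step sizes that increase towards the end of the run, as in fine-tuning. Our proof uses monotonicity and does not cover this case. The optimality results are also restricted to $r\le1$.

**Adaptation.** The tuning (2) uses the parameters of the class. A data-driven schedule, and in particular one that differs between regions of the network, remains to be analysed.

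**Above the critical dimension.** Proposition 3 may use many rounds per gradient. We do not know how few rounds suffice for the minimax rate when (3) fails.

## A Remarks

**Identical targets.** These satisfy Assumption 2 for every $\Delta$. One may choose $\Delta$ so that $\mu_\epsilon(\tau_1)=\mu_2/2$, which leaves only $l=1$ in the window.

**Comparison of guarantees.** The bounds in [2, 3] hold for each agent and allow misspecification. Ours are averaged over the agents, as are Assumptions 1 and 2. They require only a second moment of the noise.

## B Proof scheme

We regard the network as a single regression problem on $H^n$, as in [6], and centre the iterates at a population recursion, as in [2, 19]. This gives a bias term, a term linear in the noise, and a residual caused by the empirical covariances.

The residual is measured in a norm that adds the gossip energy to the population covariance. Coupling through the network can compensate for poor local designs, an idea also used for sparse regression in [20]. In this norm each sample has leverage at most $\ell$, so the covariance of the whole network concentrates.

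With varying step sizes the empirical updates do not commute, so spectral calculus cannot be applied to them. We use variation of constants instead. For the signal, a time weight absorbs the large errors of early iterates. For the noise, we place the Hilbert–Schmidt norm on the last population factor, so that the final gossip rounds also reduce the residual.

The lower bounds for the algorithm use the path expansion of [2]. Under the sparse design it becomes a random walk that can stop only at agents who have observed a given feature. If such agents are rare, the walk forgets where it started.

## C Proofs

In Sections C.1–C.3 we work in the setting of Theorem 5. Give $H^n$ and $L^2(\rho_X)^n$ the inner products averaged over agents. Set
$$\mathbf S=Q^{1/2}\otimes\mathcal S,\qquad\mathbf T=\mathbf S^*\mathbf S=Q\otimes\mathcal T,\qquad z_{j,v}=n\,(Q^{1/2}\mathbf 1_v)\otimes x_{j,v},$$
where $\mathbf 1_v$ is the indicator vector of $v$. Then $\langle\alpha,z_{j,v}\rangle=(\mathbf S\alpha)_v(x_{j,v})$. Define
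$$\hat{\mathbf T}=\frac1N\sum_{j,v}\langle\cdot,z_{j,v}\rangle z_{j,v},\quad \hat{\mathbf S}^*g=\frac1N\sum_{j,v}g_v(x_{j,v})z_{j,v},\quad \xi=\frac1N\sum_{j,v}\big(y_{j,v}-f_v(x_{j,v})\big)z_{j,v}.$$
We have $0\preceq\hat{\mathbf T}\preceq I$, $\mathbf E\hat{\mathbf T}=\mathbf T$ and $\mathbf E\hat{\mathbf S}^*g=\mathbf S^*g$. The iterates of (4) are $\omega_k=Q^{1/2}\alpha_k$, where $\alpha_0=0$ and
$$\alpha_k=W\big((I-\eta_k\hat{\mathbf T})\alpha_{k-1}+\eta_k(\hat{\mathbf S}^*f+\xi)\big).$$
The estimator is $\mathbf S\alpha_t$. We also put
$$K=\frac{I-W}{\eta_1}+\mathbf T+\lambda I,\qquad E=\hat{\mathbf T}-\mathbf T,$$
$$\Psi_{kj}=W^{k-j+1}\prod_{j'=j+1}^k(I-\eta_{j'}\mathbf T),\qquad G_k=\sum_{j=1}^k\eta_j\Psi_{kj}.$$
The operators $W,\mathbf T,K,\Psi_{kj}$ commute. The non-zero eigenvalues of $\mathbf TG_t$ are the non-zero $\phi_{li}$.

By induction, any sequence with $h_0=0$ and $h_k=W((I-\eta_k\hat{\mathbf T})h_{k-1}+\eta_kg_k)$ satisfies
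$$h_k=\sum_{j=1}^k\eta_j\Psi_{kj}(g_j-Eh_{j-1}).\tag{6}$$

### C.1 Population estimates

Let $U_k=\sum_{j=1}^k\eta_j$, $\;b_{kj}=\eta_1+U_k-U_j$ and $\bar U_k=\eta_1+U_k$.

**Lemma 6.** *For $1\le j\le k\le t$,*
$$0\preceq K\Psi_{kj}\preceq\frac e{b_{kj}}I,\qquad \sum_{j=1}^k\frac{\eta_j}{b_{kj}}\le2\Lambda,\qquad\sum_{j=1}^k\frac{\eta_j}{b_{kj}\bar U_{j-1}}\le\frac{4\Lambda}{\bar U_k}.$$

*Proof.* Take joint eigenvalues $w,\tau\in[0,1]$ of $W$ and $\mathbf T$, and let $\kappa=(1-w)/\eta_1+\tau+\lambda$. We have $b_{kj}\le\eta_1(k-j+1)$, $\lambda b_{kj}\le1$ and $\tau\eta_1\le1$. So the corresponding eigenvalue of $\Psi_{kj}$ is at most $e^{2-\kappa b_{kj}}$. The first claim follows from $\kappa e^{-\kappa b}\le1/(eb)$.

On $[0,1]$ we have $x\le\log_2(1+x)$. Since $b_{kj}+\eta_j=b_{k,j-1}$, telescoping gives $\sum_j\eta_j/b_{kj}\le\log_2(1+t)\le2\Lambda$. In the same way, $\sum_j\eta_j/\bar U_{j-1}\le2\Lambda$. Finally, $b_{kj}+\bar U_{j-1}\ge \bar U_k$, so
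$$\frac1{b_{kj}\bar U_{j-1}}\le\frac1{\bar U_k}\Big(\frac1{b_{kj}}+\frac1{\bar U_{j-1}}\Big).\qquad\square$$

The population iterates are $\nu_k=G_k\mathbf S^*f$. The coefficients of $\mathbf S\nu_k$ are $\phi_k(w_l,q_l\tau_i)\theta_{li}$. Write $\varrho_k=\|f-\mathbf S\nu_k\|$.

**Lemma 7.** *For $0\le k\le t$, we have $\lambda\bar U_k\varrho_k\le6\sqrt{\mathsf M}$.*

*Proof.* Fix $\tau>0$, and let $J_k$ be the variable in (5) for a run stopped at time $k$. The steps are non-increasing, so each trial defining $J_k$ succeeds with at least the probability of the corresponding trial for $J_t$. Hence $\mathbf Ew^{J_k}\ge\mathbf Ew^{J_t}\ge\phi_t$. Also $\mathbf P(J_k>k)\le e^{-\tau U_k}$. Therefore
$$0\le1-\phi_k\le1-\phi_t+e^{-\tau U_k},$$
and this is trivially true for $\tau=0$. Moreover $\lambda\bar U_k\le2$, and
$$\bar U_ke^{-\tau U_k}\le\frac2\lambda\wedge\frac2\tau\le\frac4{\lambda+\tau}.$$
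The triangle inequality for the coefficient sequences finishes the proof. $\square$

### C.2 Concentration

Dropping $\mathbf T$ from $K$ gives $\|K^{-1/2}z_{j,v}\|^2\le N\ell$. By independence, every deterministic $g\in L^2(\rho_X)^n$ therefore satisfies
$$\mathbf E\|K^{-1/2}(\hat{\mathbf S}^*-\mathbf S^*)g\|^2\le\ell\|g\|^2.\tag{7}$$

We use the following inequality [21, Theorem 7.7.1], applied to both signs. Let $Z_j$ be independent centred self-adjoint matrices with $\|Z_j\|\le\ell$ and $\sum_j\mathbf EZ_j^2\preceq\Sigma$. For $x\ge\|\Sigma\|^{1/2}+\ell/3$,
$$\mathbf P\Big(\Big\|\sum_jZ_j\Big\|\ge x\Big)\le8\,\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{x^2/2}{\|\Sigma\|+\ell x/3}\Big).$$

Let $\chi=2\sqrt{50\ell\Lambda}$ and $\Omega=\{\|K^{-1/2}EK^{-1/2}\|\le\chi\}$. Choose the constant $c$ in Theorem 5 so that $8e\Lambda\chi\le1$.

**Lemma 8.** *Conditionally on any one covariate, $\Omega^c$ has probability at most $16N(3Nt)^{-10}$.*

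*Proof.* The operator $K^{-1/2}\hat{\mathbf T}K^{-1/2}$ is a sum of $N$ independent positive rank-one operators, each of norm at most $\ell$. Its mean $A$ satisfies $A\preceq I$ and $\operatorname{Tr}A\le N\ell\le N$. The variances of the summands add up to at most $\ell A$.

Compress to a finite-dimensional subspace. Take $\Sigma$ to be $\ell$ times the sum of the compressed $A$ and a rank-one orthogonal projection. Then $\ell\le\|\Sigma\|\le2\ell$ and $\operatorname{Tr}\Sigma\le2N\ell$. At $x=\chi/2\le1$, the inequality gives the bound $16Ne^{-x^2/(5\ell)}=16N(3Nt)^{-10}$. Letting the subspaces increase gives the same bound for $\mathbf P(\|K^{-1/2}EK^{-1/2}\|>\chi/2)$.

Replacing one covariate by an independent copy changes this norm by at most $\ell\le\chi/2$. This proves the conditional statement. $\square$

### C.3 Residual error

By linearity, $\alpha_k=\nu_k+h_k+\hat G_k\xi$. Here $\nu_k+h_k$ is the iterate obtained from noiseless responses, and the operator $\hat G_k$ depends only on the covariates. Thus
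$$\mathbf S\alpha_t-f=\underbrace{\mathbf S\nu_t-f}_{\text{Bias}}+\underbrace{\mathbf SG_t\xi}_{\text{Noise}}+\underbrace{\mathbf Sh_t+\mathbf S(\hat G_t-G_t)\xi}_{\text{Residual}}.\tag{8}$$

**Lemma 9.** *For a universal constant $C$, we have $\mathbf E\|\mathrm{Residual}\|^2\le C\ell\Lambda^4\mathsf M+N^{-8}(\|f\|^2+\sigma^2)$.*

*Proof.* **The signal on $\Omega$.** The sequence $h_k$ satisfies (6) with $g_j=(\hat{\mathbf S}^*-\mathbf S^*)(f-\mathbf S\nu_{j-1})$. Let $D_k^2=\mathbf E[\mathbb 1_\Omega\|K^{1/2}h_k\|^2]$, which is finite. Lemma 6, inequality (7) and Minkowski's inequality give
$$D_k\le e\sum_{j=1}^k\frac{\eta_j}{b_{kj}}\big(\sqrt\ell\,\varrho_{j-1}+\chi D_{j-1}\big).$$
Put $\bar D=\max_k\lambda\bar U_kD_k$. By Lemmas 6 and 7,
$$\bar D\le4e\Lambda\big(6\sqrt{\ell\mathsf M}+\chi\bar D\big).$$
Since $4e\Lambda\chi\le1/2$, we get $D_t\le\bar D\le48e\Lambda\sqrt{\ell\mathsf M}$. This controls $\mathbf Sh_t$ because $\mathbf T\preceq K$.

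**The noise on $\Omega$.** By (6), $\hat G_k=\sum_{j\le k}\eta_j\Psi_{kj}(I-E\hat G_{j-1})$. Hence $\bar G=\max_k\|K^{1/2}\hat G_kK^{1/2}\|$ satisfies $\bar G\le2e\Lambda(1+\chi\bar G)$, which gives $\bar G\le4e\Lambda$. By Lemma 6 and Cauchy–Schwarz,
$$\begin{aligned}\|\mathbf T^{1/2}(\hat G_t-G_t)K^{1/2}\|_{HS}&\le\chi\bar G\sum_j\eta_j\|\mathbf T^{1/2}\Psi_{tj}K^{1/2}\|_{HS}\\&\le\chi\bar G\sum_j\eta_j\Big(\frac e{b_{tj}}\operatorname{Tr}(\mathbf T\Psi_{tj})\Big)^{1/2}\\&\le4e\Lambda\chi\Big(2e\Lambda\sum_{l,i}\phi_{li}\Big)^{1/2}.\end{aligned}$$
Given the covariates, $\xi$ is centred with covariance at most $\sigma^2\hat{\mathbf T}/N$. On $\Omega$ we have $\hat{\mathbf T}\preceq2K$. Therefore
$$\mathbf E\big[\mathbb 1_\Omega\|\mathbf S(\hat G_t-G_t)\xi\|^2\big]\le C\ell\Lambda^4\,\frac{\sigma^2}N\sum_{l,i}\phi_{li}.$$

**The event $\Omega^c$.** The linear parts of all updates are contractions, so
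$$\|\alpha_t\|^2\le\frac{t^2}N\sum_{j,v}y_{j,v}^2,\qquad\|G_t\xi\|^2\le\frac{t^2}N\sum_{j,v}\big(y_{j,v}-f_v(x_{j,v})\big)^2,\qquad\|\mathbf S\nu_t\|\le\|f\|.$$
The residual equals $\mathbf S(\alpha_t-\nu_t-G_t\xi)$. Apply Lemma 8 to each summand, conditioning on its own covariate. The contribution of $\Omega^c$ is at most
$$9t^2(\|f\|^2+\sigma^2)\cdot16N(3Nt)^{-10}\le N^{-8}(\|f\|^2+\sigma^2).\qquad\square$$

### C.4 Final upper bounds

**Proof of Theorem 5.** In (8), the bias is deterministic with squared norm $\mathsf B$. The vector $\xi$ is centred with covariance at most $\sigma^2\mathbf T/N$, with equality when all conditional variances equal $\sigma^2$. So Bias plus Noise has second moment at most $\mathsf B+\mathsf V$, with equality in that case. Lemma 9 and the triangle inequality in mean square give both claims. $\square$

For the next two proofs, call $l$ *active* if $\mu_l\le\mu_\epsilon(\tau_1)$, and for active $l$ put
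$$\lambda_l=\lambda\,(1\vee\mu_l/\bar\mu)^p\le\tau_1 .$$
Then $(l,i)\in\mathcal W(\epsilon)$ exactly when $l$ is active and $\tau_i\ge\lambda_l$. Assumption 3 gives
$$\sum_{l\text{ active}}\ \sum_i\big(1\wedge\tau_i/\lambda_l\big)\le c_0|\mathcal W(\epsilon)|.\tag{9}$$
Assumptions 1 and 2 give
$$\sum_{l,i}(\lambda/\tau_i)^{2r}\theta_{li}^2\le\epsilon^2,\qquad\sum_{l,i}\frac{\mu_l}{\mu_\epsilon(\tau_i)}\theta_{li}^2\le\epsilon^2.\tag{10}$$
We also use $e^{-\tau/\lambda}\le\lambda/(\lambda+\tau)\le(\lambda/\tau)^r$, and the fact that $(1,1)\in\mathcal W(\epsilon)$.

**Proof of Theorem 1(b).** By convexity, the steps in (2) are non-increasing. They sum to $1/\lambda$, and $\eta_1\le p/(\lambda t_1)\le1$. Since $a\le1/2$, we have $w_l=1-a\mu_l\in[0,1]$. Finally $a/\eta_1\ge\lambda/(p\bar\mu)$, so
$$\ell\le\frac p{m\lambda\,\mathsf n(\bar\mu)}.$$
Under (3), Theorem 5 therefore applies with $\ell\Lambda^4\le1$. As $\mathsf B+\mathsf V\le\mathsf M$, it gives
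$$\mathcal R\le C\mathsf M+CN^{-8}(1+\sigma^2).$$
The last term is $O(\epsilon^2)$, because $\sigma^2\le N\epsilon^2$ and (3) implies $\lambda\ge1/N$. It remains to bound $\mathsf M$. Its middle term is at most $\epsilon^2$ by (10).

*Variance.* We have $\phi_{li}\le1\wedge\tau_iA_l$, where
$$A_l:=\sum_k\eta_kw_l^{t-k+1}\le\frac{w_l^{t_0}}\lambda\int_0^1px^{p-1}e^{-x\mu_l/\bar\mu}\,dx .$$
For active $l$ this gives $A_l\le\Gamma(p+1)/\lambda_l$. For the other $l$ we have $w_l^{t_0}\le\lambda/n$, so $A_l\le1/n$, and together they contribute at most $\sum_i\tau_i\le1$. By (9),
$$\frac{\sigma^2}N\sum_{l,i}\phi_{li}\le\frac{\sigma^2}N\Big(1+c_0\Gamma(p+1)|\mathcal W(\epsilon)|\Big)\le C\epsilon^2.$$

*Bias.* By (5), with $\tau=\tau_i$,
$$1-\phi_{li}\le e^{-\tau_i/\lambda}+\big(1\wedge a\mu_l\,\mathbf E[J\wedge t]\big).$$
For $0\le j\le t_1$, we have $\mathbf P(J>t_0+j)\le\exp\big(-(\tau_i/\lambda)(j/t_1)^p\big)$. Summing the tail probabilities,
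$$\mathbf E[J\wedge t]\le t_0+1+t_1\int_0^1e^{-(\tau_i/\lambda)x^p}dx\le t_0+1+t_1(\lambda/\tau_i)^{2s}.$$
Now $at_1(\lambda/\tau_i)^{2s}=1/\mu_\epsilon(\tau_i)$. Also $a\mu_\epsilon(\tau_1)=(\tau_1/\lambda)^{2s}/t_1\le1$ and $\log(n/\lambda)\le\Lambda$. Hence $a\,\mathbf E[J\wedge t]\le(\Lambda+3)/\mu_\epsilon(\tau_i)$, and
$$(1-\phi_{li})^2\le2(\lambda/\tau_i)^{2r}+2(\Lambda+3)\frac{\mu_l}{\mu_\epsilon(\tau_i)}.$$
By (10), $\mathsf B\le(2\Lambda+8)\epsilon^2$. $\square$

**Proof of Proposition 3.** Take $\eta_k=1/(\lambda t)$. Set $q_l=\lambda/\lambda_l$ for active $l$, and $q_l=0$ otherwise. Then $\phi_{li}=1-(1-\eta_1q_l\tau_i)^t$, so (9) gives $\sum\phi_{li}\le c_0|\mathcal W(\epsilon)|$. Moreover,
$$(1-\phi_{li})^2\le\Big(\frac\lambda{\lambda+q_l\tau_i}\Big)^2\le(\lambda/\tau_i)^{2r}+\frac{\mu_l}{\mu_\epsilon(\tau_i)}.$$
To check the second inequality, consider three cases. If $\lambda_l=\lambda$, the first term on the right suffices. If $\lambda_l>\lambda$, the second term equals $(\lambda_l/\tau_i)^{2s}$ and suffices. If $l$ is inactive, the second term exceeds one. Thus $\mathsf M\le(2+c_0)\epsilon^2$.

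By transitivity, $Q$ has a constant diagonal. Since $\#\{i:\tau_i\ge\lambda_l\}\asymp\lambda_l^{-\gamma}$,
$$\ell=\frac1N\sum_{l\text{ active}}\frac1{\lambda_l}\le\frac{C\lambda^{\gamma-1}|\mathcal W(\epsilon)|}N\le\frac{C\lambda^{2r+\gamma-1}}{\sigma^2}.$$
So $\ell\Lambda^4$ is small. Also $\ell\ge1/(N\lambda)$, which gives $\lambda\ge1/N$. Theorem 5 now concludes the proof as before. $\square$

### C.5 Lower bounds

**Proof of Theorem 1(a).** We use Assouad's method [22]. Fix $\epsilon<\epsilon_\star$ and let $\delta^2=\epsilon^2/(4|\mathcal W(\epsilon)|)$, so that $\delta^2\le\sigma^2/(4N)$. Take independent uniform signs $\theta_{li}=\pm\delta$ on the window, and $\theta_{li}=0$ elsewhere. Let the noise be Gaussian with variance $\sigma^2$. All these laws belong to $\mathcal F$.

Two laws that differ in one sign have Kullback–Leibler divergence $2N\delta^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $\frac12[(x-\delta)^2+(x+\delta)^2]\ge\delta^2$, each coefficient in the window has Bayes risk at least $\delta^2/2$. The total is at least $\epsilon^2/8$. Let $\epsilon$ increase to $\epsilon_\star$. $\square$

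**The stopped walk.** Take the sparse design and fix $i$, so that $\varphi_i=\tau_i^{-1/2}\mathbb 1\{x=e_i\}$. Let $\pi_v$ be the fraction of agent $v$'s covariates that equal $e_i$. Let $\bar y_v$ be the mean of the corresponding responses, or zero if there are none. The $i$-th coordinate of (1) obeys
$$\omega^{(i)}_{k,v}=\sum_{v'}\big((1-a_k)I+a_kP\big)_{vv'}\Big[(1-\eta_k\pi_{v'})\,\omega^{(i)}_{k-1,v'}+\eta_k\pi_{v'}\bar y_{v'}\Big].$$

Consider a walk that, for $k=t,t-1,\dots,1$, first makes a $P$-move with probability $a_k$, and then stops with probability $\eta_k\pi_{v'}$ at its current site $v'$. Let $\Pi_{vv'}$ be the probability, given the covariates, that the walk started at $v$ stops at $v'$. Unrolling the recursion gives
$$\omega^{(i)}_{t,v}=\sum_{v'}\Pi_{vv'}\bar y_{v'}.\tag{11}$$

Start the walk uniformly, and let its successive moves follow an infinite $P$-chain $Y_0,Y_1,\dots$. Given $\mu\in(0,1]$, let $T$ be independent of everything else, with $\mathbf P(T\ge j)=(1+\mu)^{-j}$. Let $\mathcal A$ be the event that the walk stops before making its $(T+1)$-th move.

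**Lemma 10.** *Let $P$ be transitive, $(l,i)\in\mathcal W(\epsilon)$ and $\mu=\mu_l\in(0,1]$. If $\mathbf P(\mathcal A)\le1/8$, then $\sup_{\mathcal F}\mathcal R\ge\epsilon^2/16$.*

*Proof.* Let $Z$ be the stopping site. Functions of $Z$ are set to zero if the walk never stops. For a unit vector $u$ in the $\mu$-eigenspace of $I-P$, the target $f_v=\epsilon u(v)\varphi_i$ satisfies Assumptions 1 and 2. By (11), the estimated coefficient of $u\varphi_i$ has mean $\epsilon\,\mathbf E[u(Y_0)u(Z)]$. It suffices to find $u$ with $\mathbf E[u(Y_0)u(Z)]\le3/4$.

Let $F(v,v')$ be the average of $u(v)u(v')$ over an orthonormal basis of the eigenspace. Transitivity gives $F(v,v)=1$, and hence $|F|\le1$.

Let $Z'$ be the stopping site obtained by ignoring all stops before the $(T+1)$-th move. Then $Z=Z'$ outside $\mathcal A$. Conditionally on $T$, $Y_T$ and $Z'$, the law of $Y_0$ is given by $T$ steps of $P$ from $Y_T$, because $P$ is symmetric. Therefore
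$$\mathbf EF(Y_0,Z')=\mathbf E\big[(1-\mu)^TF(Y_T,Z')\big]\le\mathbf E(1-\mu)^T=\tfrac12 .$$
It follows that $\mathbf EF(Y_0,Z)\le\frac12+2\mathbf P(\mathcal A)\le\frac34$. So one of the basis vectors has the required property. $\square$

**Proof of Theorem 2.** Let $\mu=\mu_l$. Started from $v$, the expected number of visits of $Y_0,\dots,Y_T$ to $v'$ is $R_{vv'}$, where
$$R=\Big(I-\frac P{1+\mu}\Big)^{-1}=\frac{1+\mu}\mu\Big(I+\frac{I-P}\mu\Big)^{-1}.$$
As $T$ is memoryless, $v'$ is visited with probability $R_{vv'}/R_{v'v'}$. The diagonal of $R$ is constant and its rows sum to $(1+\mu)/\mu$. So the expected number of distinct sites visited is $\mathsf n(\mu)$.

On $\mathcal A$, one of these sites holds a covariate equal to $e_i$. The chain is independent of the covariates, so $\mathbf P(\mathcal A)\le m\tau_i\mathsf n(\mu)\le1/8$. Lemma 10 applies. $\square$

### C.6 Tori

**Proof of Corollary 4.** The Fourier basis of the torus gives $\mu_l\asymp(l/n)^{2/d}$ for $l\ge2$. Since $s\le r$, we have $\tau_i^s\ge\epsilon$ whenever $\tau_i\ge\lambda$. For $n^{-1/d}\le\epsilon\le\tau_1^r$, it follows that
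$$|\mathcal W(\epsilon)|\asymp\sum_{i:\tau_i\ge\lambda}(\tau_i^s/\epsilon)^d\simeq\epsilon^{-d-(\gamma-sd)_+/r}.$$
Thus $\epsilon_\star\simeq n^{-1/\beta}$. Theorem 1(a) and Proposition 3 prove (a).

*Part (b).* For $n^{-2/d}\le\mu\le1$,
$$\frac1{\mathsf n(\mu)}=\frac1n\sum_l\frac\mu{\mu+\mu_l}\simeq\mu^{(d\wedge2)/2},$$
with no logarithmic factor when $d\ne2$. Since $\bar\mu=n^{-2/d}\epsilon^{2s/r-2}$, we have
$$\lambda/\bar\mu=(n\epsilon^{\beta'})^{2/d}.\tag{12}$$
For $d\ge2$, the product $\lambda\mathsf n(\bar\mu)$ equals (12) up to logarithms. For $d=1$ it is of order $n\epsilon^{1+(1-s)/r}\ge n\epsilon^\beta$. So Theorem 1(b) applies when $\epsilon$ is $n^{-1/(\beta\vee\beta')}$ times a sufficiently large power of $\log n$. This proves the upper bound.

If $\beta'\le\beta$, the lower bound follows from (a). Otherwise $s<1/2$ and $d\ge3$. Take $\epsilon=c\,n^{-1/\beta'}$ for a small constant $c$. Then $\bar\mu\to0$ and $\bar\mu/\mu_2\to\infty$, so the window contains a pair with $\mu_l\asymp\bar\mu$ and $\tau_i\asymp\lambda$. By (12), $\tau_i\mathsf n(\mu_l)\asymp c^{2\beta'/d}$, and Theorem 2 applies.

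Finally, $\beta'\le\beta$ is equivalent to $d/2\le2r+(\gamma\vee sd)$, which is the stated condition on $d$.

*Part (c).* Use the sparse design and standard Gaussian noise. Set $\epsilon=n^{-1/(\beta'+2)}$. As above, the window contains a pair with $(\mu_l,\tau_i)\asymp(\bar\mu,\lambda)$. By (12), $\tau_i/\mu_l\asymp\epsilon^{-4/d}$. There are three cases.

1. Suppose that $\sum_k\eta_k<1$. The walk for coordinate $1$ then stops with probability at most $\tau_1<1$. For the common target $\tau_1^r\varphi_1$, formula (11) gives a risk of at least $\tau_1^{2r}(1-\tau_1)^2$.

2. Suppose that $\sum_k\eta_k\ge1$ and $64\tau_i\eta_t\le a\mu_l$. By monotonicity and the hypothesis on $\eta_t$, the last $k$ steps sum to at most $4k\eta_t$. The expected number of iterations before the $(T+1)$-th move is at most $\mathbf E[T+1]/a\le2/(a\mu_l)$. Since $\mathbf E\pi_v=\tau_i$, a union bound gives $\mathbf P(\mathcal A)\le8\tau_i\eta_t/(a\mu_l)\le1/8$. Lemma 10 gives a risk of at least $\epsilon^2/16$.

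3. Otherwise, $\sum_k\eta_k\ge1$ and $a/\eta_t=O(\epsilon^{-4/d})$. Take the zero target and consider coordinate $1$. The last $k_0=t\wedge\lceil1/\eta_t\rceil$ steps have sum $\zeta\ge1$.

   By Doob's inequality, with probability at least $1/2$ the unstopped walk from $v$ stays within distance $\sqrt{2ak_0}$ of $v$ during these iterations. This ball $B_v$ has $O(\epsilon^{-2})$ sites.

   Given the path, the sum $X$ of the stopping probabilities along it lies in $[0,\zeta]$ and has mean $\tau_1\zeta$. By concavity of $1-e^{-x}$, the walk stops during these iterations with probability at least
   $$\mathbf E[1-e^{-X}]\ge\tau_1(1-e^{-\zeta})\ge\tau_1/2.$$
   Hence $\mathbf E\sum_{v'\in B_v}\Pi_{vv'}\ge\tau_1/4$. By (11) and Cauchy–Schwarz, the risk of agent $v$ is at least
   $$\tau_1\,\mathbf E\sum_{v'}\Pi_{vv'}^2\ge\frac{\tau_1^3}{16|B_v|}\ge c\,\epsilon^2 .$$

In every case the worst-case risk is at least a constant multiple of $\epsilon^2$. For $s<1/2$, the inequality $\beta'+2>\beta\vee\beta'$ holds exactly when $d>2\gamma$. $\square$
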